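# Surplus-Based ADMM with a Fixed Consensus Tolerance: A Sharp Linear Error Floor under One Coupling Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how accurate the surplus-based Alternating Direction Method of Multipliers (ADMM) remains when its inner consensus loop is stopped at a fixed tolerance $\sigma$. The $N$ agents communicate over a strongly connected digraph and have convex costs, compact convex local sets, and one scalar linear coupling constraint. A saddle point is assumed to exist, and all agents adopt the same estimate of the average constraint violation. For every penalty parameter and all estimation errors within the tolerance, the optimality residual at iteration $t$ is at most $C(N\sigma+R/t+Rt^{-1/2}e^{-t/(CN)})$. Here $R$ is the initial distance to a saddle point and $C$ is an absolute constant. No smoothness, strong convexity, or error bound is required. Explicit examples show that each term is needed, so the worst-case error floor has exact order $N\sigma$. With two coupling constraints, the floor can be of order $\sqrt\sigma$ even for two agents.**

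## I. INTRODUCTION

Parallel ADMM for resource allocation needs a network-wide average at every iteration. Over a directed graph, this average is usually estimated by an inner consensus loop. Ji, Wen, and Yang [1] use the surplus protocol of Cai and Ishii [2] and stop it at tolerances satisfying $\sum_t t\sigma_t<\infty$. Inner loops of increasing accuracy also appear in [3], [4]. In an implementation, however, the tolerance cannot shrink forever. The model in [1] has a single scalar coupling constraint, a feature that its analysis does not exploit. This raises the question studied here: what does a fixed tolerance cost, and does having only one constraint reduce that cost?

For general convex problems, ADMM converges under summable errors [5]. Its residual is $O(t^{-1/2})$ [6], [7], and this order cannot be improved uniformly [7], [8], although a faster rate holds in dimension one [7]. Less is known when the errors persist. A bound of order $1/t+\sigma$ is available for time averages of the iterates [9], and a proximal Jacobian method with quantized averaging is studied in [10]. Under strong convexity and smoothness the iteration is a contraction [11], which gives a floor linear in $\sigma$ with a constant depending on the costs. For the iterates themselves under convexity alone, the estimates of [7] give a floor of order $\sqrt\sigma$ (see Remark 1). We are not aware of a better bound.

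This paper proves that, with one coupling constraint and a common estimate, the floor is $O(N\sigma)$. The constant is independent of the costs, the local sets, the penalty parameter, and the graph. The bound holds at every iteration, without averaging or restarting. A resonance example attains the order $N\sigma$ among errors that meet the tolerance. The same resonance gives the order $\sqrt\sigma$ with two constraints, so the restriction to one constraint is essential.

Section II states the problem and Section III gives the algorithm. Section IV proves the upper bound, Section V gives the examples, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph Theory and Notation

Let $\mathcal G$ be a digraph on $N\ge2$ agents. The in-neighbors and out-neighbors of agent $i$ are $\mathcal N_i^+$ and $\mathcal N_i^-$. The agents know an upper bound $d$ on the diameter.

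Norms are Euclidean, and $\bar y$ is the mean of the entries of $y\in\mathbb R^N$. Write $P=\mathbf 1\mathbf 1^{\mathrm T}/N$ and $Q=I-P$.

### B. Parallel ADMM Algorithm

To minimize $G(x)$ subject to $Ax=z$ and $z\in\mathcal C$, the method in [12] uses the augmented Lagrangian
$$G(x)+\rho^{\mathrm T}(Ax-z)+\tfrac c2\|Ax-z\|^2,\qquad c>0.$$
It minimizes this function over $x$, then over $z\in\mathcal C$, and then adds $c(Ax-z)$ to $\rho$.

### C. Problem Formulation

As in [1], consider
$$\min_{x_i\in\chi_i}\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N A_ix_i=b, \tag{1}$$
where $A_i\in\mathbb R^{1\times n}$ and $b=\sum_i b_i\in\mathbb R$.

**Assumption 1.** *The digraph $\mathcal G$ is strongly connected.*

**Assumption 2.** *Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and each $\chi_i$ is nonempty, convex, and compact.*

**Assumption 3.** *There is a saddle point $(x^*,\rho^*)$. That is, $x^*$ is feasible and each $x_i^*$ minimizes $f_i(x_i)+\rho^*A_ix_i$ over $\chi_i$.*

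Fix such a point and put $z_i^*=A_ix_i^*$.

## III. SURPLUS-BASED ADMM ALGORITHM

### A. Distributed Computation Framework

With $\mathcal C=\{z:\sum_i z_i=b\}$ and equal multipliers, the only global quantity needed by ADMM is the average violation
$$\bar h_{t+1}=\frac1N\Big(\sum_i A_ix_{i,t+1}-b\Big).$$
Starting from $y_{i,0}=A_ix_{i,t+1}-b_i$ and $s_{i,0}=0$, the surplus protocol runs
$$\begin{aligned}
y_{i,k+1}&=y_{i,k}+\min\Big\{0,\sum_{j\in\mathcal N_i^+}\alpha_{ij}(y_{j,k}-y_{i,k})\Big\}+\gamma_is_{i,k},\\
s_{i,k+1}&=\Big(1-\sum_{j\in\mathcal N_i^-}\pi_{ij}\Big)s_{i,k}+\sum_{j\in\mathcal N_i^+}\pi_{ji}s_{j,k}-(y_{i,k+1}-y_{i,k}).
\end{aligned}\tag{2}$$
The parameters are positive, with $\sum_j\alpha_{ij}<1$ and $\gamma_i+\sum_j\pi_{ij}<1$.

**Lemma 1** [2]. *Under Assumption 1, $s_{i,k}\ge0$ and $\sum_i(y_{i,k}+s_{i,k})=N\bar h_{t+1}$. Moreover, $y_{i,k}\to\bar h_{t+1}$ and $s_{i,k}\to0$ as $k\to\infty$.*

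Consequently,
$$\underline m:=\min_i y_{i,k}\ \le\ \bar h_{t+1}\ \le\ \max_i(y_{i,k}+s_{i,k})=:\overline m.$$
Every agent learns both numbers after $d$ rounds of minimum and maximum consensus, a stopping technique taken from [13].

### B. Algorithm Description

**Algorithm 1: Surplus-based ADMM with tolerance $\sigma>0$**

*Initialization:* Choose a common $\rho_0$ and values $z_{i,0}$ with sum $b$.

*For $t=0,1,\ldots$, each agent $i$ performs the following steps.*

1. Choose $x_{i,t+1}\in\arg\min_{x\in\chi_i}\{f_i(x)+\rho_tA_ix+\frac c2(A_ix-z_{i,t})^2\}$.
2. Run (2), computing $\underline m$ and $\overline m$ every $d$ rounds, until $\overline m-\underline m\le\sigma$. Set $h_{t+1}=\underline m$.
3. Set $z_{i,t+1}=A_ix_{i,t+1}-h_{t+1}$ and $\rho_{t+1}=\rho_t+ch_{t+1}$.

Step 2 terminates by Lemma 1. The analysis uses only the resulting guarantee
$$e_t:=\bar h_t-h_t\in[0,\sigma],\qquad e_0:=0. \tag{3}$$
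Any sequence satisfying (3) is called *admissible*, and $\sigma=0$ means exact averaging.

In [1], each agent keeps its own estimate $h_{i,t}$. The multipliers then differ by $c\sum_{\tau\le t}(h_{i,\tau}-h_{j,\tau})$, and no step corrects this difference. Algorithm 1 uses a common estimate for this reason. Our results concern this version and do not rely on the convergence theorem of [1].

By Step 1, $x_{i,t+1}$ minimizes $f_i(x)+\mu_{i,t}A_ix$ over $\chi_i$, where $\mu_{i,t}=\rho_t+c(A_ix_{i,t+1}-z_{i,t})$. Define the *residual* $r_t$ and the initial distance $R$ by
$$r_t^2=N\bar h_{t+1}^2+\frac1{c^2}\sum_i(\mu_{i,t}-\bar\mu_t)^2,\qquad R^2=\|z_0-z^*\|^2+\frac N{c^2}(\rho_0-\rho^*)^2 .$$
Thus $r_t=0$ exactly when $x_{t+1}$ is feasible and the local prices $\mu_{i,t}$ agree. The *error floor* is $\limsup_t r_t$.

## IV. CONVERGENCE ANALYSIS

We first write the algorithm as a perturbed Douglas–Rachford iteration [5]. Let $\phi(u)=\sum_i\phi_i(u_i)$, where
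$$\phi_i(v)=\tfrac1c\min\{f_i(x)-f_i(x_i^*)+\rho^*v:\ x\in\chi_i,\ A_ix=z_i^*+v\}.$$
Each $\phi_i$ is a closed proper convex function of one variable, and $\phi_i\ge\phi_i(0)=0$. For $w\in\mathbb R^N$, define
$$u=\operatorname{prox}_\phi(w),\quad g=w-u\in\partial\phi(u),\quad \beta=-Pu,\quad\eta=-Qg,$$
$$\delta=\beta+\eta,\qquad Tw=w+\delta=Qu+Pg,\qquad r(w)=\|\delta\|.$$
These quantities inherit any prime or index on $w$. Note that $T0=0$ and $\beta\perp\eta$.

Set $w_t=z_t-z^*-c^{-1}(\rho_t-\rho^*)\mathbf 1$. Step 1 gives $u_{i,t}=A_ix_{i,t+1}-z_i^*$ and $g_{i,t}=(\rho^*-\mu_{i,t})/c$. Hence $r_t=r(w_t)$ and $R=\|w_0\|$. Since $\bar w_t=e_t-(\rho_t-\rho^*)/c$, Step 3 gives
$$w_{t+1}=Tw_t+\xi_t\mathbf 1,\qquad \xi_t=2e_{t+1}-e_t,\qquad|\xi_t|\le2\sigma. \tag{4}$$

The lemmas below hold for every sequence satisfying (4) with $|\xi_t|\le 2\sigma$. Put
$$\varepsilon=2\sqrt N\sigma,\qquad\Theta=N\sigma,$$
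so that $\|\xi_t\mathbf 1\|\le\varepsilon$. The first lemma collects standard estimates, as in [7].

**Lemma 2.** *For all $w,w'$, all times $t,\tau$, and all $L\ge1$,*
$$\|Tw-Tw'\|^2+\|\delta-\delta'\|^2\le\|w-w'\|^2, \tag{5}$$
$$r_{t+1}^2\le r_t^2-\|\delta_{t+1}-\delta_t\|^2+2\varepsilon\|\delta_{t+1}-\delta_t\|\le r_t^2+\varepsilon^2, \tag{6}$$
$$\|w_{\tau+L}\|\le\|w_\tau\|+L\varepsilon,\qquad r_{\tau+L}\le\frac{\|w_\tau\|}{\sqrt L}+2\sqrt L\,\varepsilon. \tag{7}$$

*Proof.* The right side of (5) minus the left side equals $2\langle u-u',g-g'\rangle\ge0$. Expanding (5) gives $\|\delta-\delta'\|^2\le-\langle\delta-\delta',w-w'\rangle$. Applying this to $w_{t+1}-w_t=\delta_t+\xi_t\mathbf 1$ yields (6).

Taking $w'=0$ in (5) gives the first part of (7), together with
$$\|w_{t+1}\|^2\le\|w_t\|^2-r_t^2+2\varepsilon\|w_t\|+\varepsilon^2.$$
Summation yields $\sum_{t=\tau}^{\tau+L-1}r_t^2\le(\|w_\tau\|+L\varepsilon)^2$. By (6), each summand is at least $r_{\tau+L}^2-L\varepsilon^2$, which proves the second part. □

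**Remark 1.** Lemma 2 holds for any number of coupling constraints. If $\|w_t\|\le D$ and $\varepsilon\le D$, choosing $L=\lceil D/\varepsilon\rceil$ in (7) gives a floor of order $\sqrt{D\varepsilon}$.

The next lemma is where the single constraint enters. It says that a large difference in price forces a small difference in allocation.

**Lemma 3.** *If $\bar w-\bar w'>\|\delta-\delta'\|$, then $u\ge u'$ componentwise and $\|Q(w-w')\|\le\sqrt N\|\delta-\delta'\|$.*

*Proof.* We have $g=Pw+\beta-\eta$. Every entry of $(\beta-\beta')-(\eta-\eta')$ has modulus at most $\|\delta-\delta'\|$. Hence $g_i>g_i'$ for all $i$, and monotonicity of $\partial\phi_i$ gives $u_i\ge u_i'$.

A nonnegative vector $y$ satisfies $\|y\|^2\le(\sum_i y_i)^2=N\|Py\|^2$, and so $\|Qy\|\le\sqrt{N-1}\|Py\|$. Apply this to $u-u'$ and use $Qw=Qu-\eta$ to obtain
$$\|Q(w-w')\|\le\sqrt{N-1}\|\beta-\beta'\|+\|\eta-\eta'\|\le\sqrt N\|\delta-\delta'\|.\qquad\square$$

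We will use summation by parts in the following form. If $y_{k+1}-y_k=p_k$, $\|p_k\|\le M$, and $\|y_k\|\le Y$, then
$$\sum_{k=0}^{L-1}\|p_k\|^2=\sum_{k=0}^{L-1}\langle p_k,y_{k+1}-y_k\rangle\le Y\Big(2M+\sum_{k=1}^{L-1}\|p_k-p_{k-1}\|\Big). \tag{8}$$

For $M>0$, let
$$\mathcal S_M=\{w:\ r(w)\le M,\ |\bar w|\le2M\}.$$
On this set the exact iteration satisfies an analogue of Brezis's regularizing estimate for gradient flows [14].

**Lemma 4.** *We have $T\mathcal S_M\subseteq\mathcal S_M$. For $v\in\mathcal S_M$, $y\in\mathbb R^N$, and $L\ge1$,*
$$r(T^Lv)\le r(y)+\frac{2\|v-y\|}L+5\Big(\frac NL\Big)^{1/4}M. \tag{9}$$

*Proof.* By (6) with $\varepsilon=0$, the residual does not increase along exact orbits. The mean of $Tv$ is $\bar v-\bar u$, where $|\bar u|\le M$. If $|\bar v|>M$, Lemma 3 applied to $v$ and the origin gives $\bar u\bar v\ge0$. In either case $|\bar v-\bar u|\le2M$, which proves invariance.

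Write $v_k=T^kv$ and $E=\sqrt{NL}\,M^2$. Then $\|Pv_k\|\le2\sqrt NM$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^{L-1}\|\beta_k-\beta_{k-1}\|\le\sqrt L\,M.$$
Since $Pv_{k+1}-Pv_k=\beta_k$, inequality (8) gives
$$\sum_{k<L}\|\beta_k\|^2\le6E. \tag{10}$$

Fix $j<L$. Add the subgradient inequalities
$$\phi(u_{L-1})\ge\phi(u_j)+\langle g_j,u_{L-1}-u_j\rangle,$$
$$\phi(u_{k-1})\ge\phi(u_k)+\langle g_k,u_{k-1}-u_k\rangle\qquad(j<k<L).$$
This gives $\sum_{j<k<L}\langle g_j-g_k,u_k-u_{k-1}\rangle\le0$. Now substitute
$$g_k=Pv_{k+1}-\eta_k,\qquad u_k-u_{k-1}=\eta_k-(\beta_k-\beta_{k-1}).$$
Since $\|Pv_{j+1}-Pv_{k+1}\|\le4\sqrt NM$, it follows that
$$\sum_{j<k<L}\langle\eta_j,\eta_k\rangle\ge\sum_{j<k<L}\|\eta_k\|^2-4E,$$
where both sums run over $k$. Summing over $j$ and using (10), we obtain
$$\|v_L-v_0\|^2\ge\Big\|\sum_{k<L}\eta_k\Big\|^2\ge\sum_{k<L}(2k+1)\|\eta_k\|^2-8LE\ge L^2r(v_L)^2-20LE.$$
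Therefore $r(v_L)\le\|v_L-v_0\|/L+5(N/L)^{1/4}M$. Finally, nonexpansiveness gives
$$\|v_L-v_0\|\le2\|v-y\|+\|T^Ly-y\|\le2\|v-y\|+Lr(y).\qquad\square$$

The errors in (4) act only along $\mathbf 1$. Inside $\mathcal S_M$, their effect over $L$ steps therefore grows like $\sqrt L$ instead of $L$. The next proof adds up this effect over dyadic time scales. Backward comparisons of this kind are familiar from last-iterate analysis [15], where they cost a logarithm. Here the series converges.

**Lemma 5.** *Let $\tau_0-t_0\ge\ell\ge1$, and suppose that $w_t\in\mathcal S_M$ for $t_0\le t\le\tau_0+\ell$. Then*
$$\min_{\tau_0\le t<\tau_0+\ell}r_t\le\frac{8\|w_{t_0}\|}{\tau_0-t_0}+8\varepsilon+32\Big(\frac N\ell\Big)^{1/4}M+45\sqrt{M\Theta}. \tag{11}$$

*Proof.* Start an exact orbit $w'_t$ from $w'_\tau=w_\tau$, where $\tau$ lies in the given interval. Both sequences stay in $\mathcal S_M$ up to time $\tau_0+\ell$. By (4) and (5),
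$$\|w_{t+1}-w'_{t+1}\|^2\le\|w_t-w'_t\|^2-\|\delta_t-\delta'_t\|^2+2N\xi_t(\bar w_{t+1}-\bar w'_{t+1}).$$
The last term is at most $16M\Theta$. Hence, whenever $\tau+L\le\tau_0+\ell$,
$$\|w_{\tau+L}-T^Lw_\tau\|^2+\sum_{t=\tau}^{\tau+L-1}\|\delta_t-\delta_t'\|^2\le16LM\Theta. \tag{12}$$

Put $L_j=2^j\ell$ and $\tau_{j+1}=\tau_j-L_j$. Let $J$ be the largest index with $\tau_{J+1}\ge t_0$, so that $L_J>(\tau_0-t_0)/4$. For $0\le j\le J$, define $y_j=T^{L_j}w_{\tau_{j+1}}$. By (12),
$$\|y_j-w_{\tau_j}\|\le4\sqrt{L_jM\Theta}.$$
For $j<J$, apply (9) with $v=w_{\tau_{j+1}}$ and $y=y_{j+1}$:
$$r(y_j)\le r(y_{j+1})+8\sqrt{2M\Theta/L_j}+5(N/L_j)^{1/4}M.$$
For $j=J$, apply (9) with $y=0$ and use (7):
$$r(y_J)\le\frac{8\|w_{t_0}\|}{\tau_0-t_0}+8\varepsilon+5(N/L_J)^{1/4}M.$$
Summing the two geometric series gives
$$r(y_0)\le\frac{8\|w_{t_0}\|}{\tau_0-t_0}+8\varepsilon+32(N/\ell)^{1/4}M+39\sqrt{M\Theta}.$$

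Finally, use (12) with $\tau=\tau_1$ and $L=2\ell$. Some $t\in[\tau_0,\tau_0+\ell)$ satisfies $\|\delta_t-\delta'_t\|\le6\sqrt{M\Theta}$. The exact orbit passes through $y_0$ at time $\tau_0$, so $\|\delta_t'\|\le r(y_0)$. This proves (11). □

We now remove the restriction on $\bar w_t$. Fix $K=10^9$ and $\Lambda=8K$. No attempt is made to optimize these constants.

**Lemma 6.** *Suppose that $M>0$ and $r_t\le M$ for $t_0\le t\le t_1$, where*
$$M\ge\Lambda\Theta,\qquad t_1-t_0\ge\Lambda\big(N+\|w_{t_0}\|/M\big).$$
*Then $r_{t_1}\le M/2$.*

*Proof.* Put $\ell=KN$ and $\mathcal I=[t_1-4\ell,\,t_1-\ell]$. The hypotheses imply
$$\ell\varepsilon^2\le\frac{M^2}{16K},\qquad|\bar w_{t+1}-\bar w_t|\le\frac M{\sqrt N}+2\sigma\le M.$$
Suppose that $r_{t_1}>M/2$. Then (6) gives $r_t\ge M/4$ on $\mathcal I$.

By Lemma 3, $|\bar w_t|>M$ implies $\|Qw_t\|\le\sqrt NM$. Call a time $t$ *central* if $M<|\bar w_t|\le2M$. At a central time, $\|w_t\|\le3\sqrt NM$. If $\mathcal I$ contained a central time, (7) would give
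$$r_{t_1}\le\frac{3\sqrt NM}{\sqrt\ell}+4\sqrt\ell\,\varepsilon\le\frac{4M}{\sqrt K}<\frac M2.$$
Thus $\mathcal I$ contains no central time. Since $\bar w_t$ changes by at most $M$ per step, two cases remain.

*Case 1: $|\bar w_t|\le M$ throughout $\mathcal I$.* Let $t'\ge t_0$ be the earliest time such that $|\bar w_t|\le2M$ on $[t',t_1-\ell]$. Either $t'=t_0$ or $t'$ is central. Apply Lemma 5 from time $t'$ with $\tau_0=t_1-2\ell$.

The first term in (11) is at most $M/K$ if $t'=t_0$, and at most $12M/K$ if $t'$ is central. Hence some $t\in\mathcal I$ satisfies
$$r_t\le\big(14K^{-1}+32K^{-1/4}+16K^{-1/2}\big)M<M/4,$$
a contradiction.

*Case 2: $|\bar w_t|>2M$ with constant sign throughout $\mathcal I$.* Replacing $(w,\xi,\phi(u))$ by $(-w,-\xi,\phi(-u))$ if necessary, assume that the sign is negative. Lemma 3 gives $u_t\le0$ and $\|Qw_t\|\le\sqrt NM$ on $\mathcal I$.

Sum over the $3\ell$ steps in $\mathcal I$. By (6),
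$$\sum\|\delta_{t+1}-\delta_t\|^2\le2M^2+12\ell\varepsilon^2\le3M^2.$$
Since $Qw_{t+1}-Qw_t=\eta_t$, inequality (8) yields
$$\sum\|\eta_t\|^2\le\sqrt NM\big(2M+3\sqrt\ell\,M\big)\le5\ell M^2/\sqrt K.$$
Therefore fewer than $\ell$ of these steps have $\|\eta_t\|>M/8$. At each of the others, $\|\beta_t\|\ge M/8$, which means
$$-\bar u_t\ge\nu:=\frac M{8\sqrt N}.$$
Let $\tau$ be the last such step. We have $\bar w_{t+1}-\bar w_t=-\bar u_t+\xi_t$ and $\sigma\le\nu/K$, so
$$\bar w_\tau-\bar w_{t_1-4\ell}\ge(2\ell-1)\nu-6\ell\sigma\ge4M.$$

Now proceed backward from time $t_1-4\ell$. Suppose that $t>t_0$ and $\bar w_t\le\bar w_\tau-4M$. Then
$$\bar w_\tau-\bar w_{t-1}\ge3M>\|\delta_\tau-\delta_{t-1}\|.$$
Lemma 3 gives $u_{t-1}\le u_\tau$, and hence $\bar w_t-\bar w_{t-1}\ge\nu-2\sigma\ge\nu/2$. In particular, the same hypothesis holds at time $t-1$. Continuing down to $t_0$, and using $\bar w_{t_1-4\ell}<0$, we obtain
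$$\|w_{t_0}\|\ge\sqrt N|\bar w_{t_0}|>\frac{(t_1-4\ell-t_0)M}{16}\ge\frac K2\|w_{t_0}\|.$$
This is again a contradiction. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, for every $c>0$, every $\sigma\ge0$, and every admissible error sequence, Algorithm 1 satisfies*
$$r_t\le C\Big(N\sigma+\frac Rt+\frac R{\sqrt t}\,e^{-t/(CN)}\Big),\qquad t\ge1. \tag{13}$$
*In particular, $\limsup_t r_t\le CN\sigma$ and $\limsup_t|\bar h_t|\le C\sqrt N\sigma$.*

*Proof.* By (7),
$$r_t\le R/\sqrt t+4\sqrt{t/N}\,\Theta. \tag{14}$$
This proves (13) for $t\le N$. Put $M_0=R/\sqrt N+\Lambda\Theta$, and assume $M_0>0$, since otherwise the claim is trivial.

We first show that $r_t\le M_0$ for all $t\ge N$. For $N\le t\le3\Lambda N$, this follows from (14). Suppose it holds on $[N,t]$ with $t\ge3\Lambda N$. Since $\|w_N\|\le R+N\varepsilon\le\sqrt NM_0$, Lemma 6 gives $r_t\le M_0/2$. Then (6) gives $r_{t+1}\le M_0/2+\varepsilon\le M_0$, completing the induction.

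Next put $M_j=2^{-j}M_0$ and $\tau_0=N$. As long as $M_j\ge\Lambda\Theta$, define
$$\tau_{j+1}=\tau_j+\Big\lceil\Lambda\Big(N+\frac{R+\tau_j\varepsilon}{M_j}\Big)\Big\rceil.$$
Lemma 6 and (7) show inductively that $r_t\le M_j$ for all $t\ge\tau_j$. Moreover,
$$\tau_{j+1}\le(1+\Lambda\varepsilon/M_j)\tau_j+2\Lambda(N+R/M_j),\qquad\sum_{i\le j}\frac{\Lambda\varepsilon}{M_i}\le\frac4{\sqrt N}<3.$$
It follows that
$$\tau_{j+1}\le C_1\big(N(j+1)+R/M_j\big),\qquad C_1=4e^3\Lambda.$$

Given $t\ge N$, take the largest $j$ for which $\tau_j$ is defined and $\tau_j\le t$. Then $r_t\le M_j$. If $M_j<\Lambda\Theta$, the proof is complete. Otherwise $t<\tau_{j+1}$, so either $M_j<2C_1R/t$ or $j+1>t/(2C_1N)$. In the latter case,
$$M_j\le2\Lambda\Theta+2RN^{-1/2}\,2^{-t/(2C_1N)}.$$
The quantity $\sqrt{t/N}\,2^{-t/(4C_1N)}$ is bounded by an absolute constant, so (13) follows. □

The theorem also controls the objective error and allows the tolerance to vary. Let $[b_-,b_+]$ be the range of $\sum_iA_ix_i$ over the local sets.

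**Corollary 1.** *Under Assumptions 1–3, let $e_t\in[0,\sigma_t]$, where $\sigma_t$ is nonincreasing and $b_-+2N\sigma_0<b<b_+-2N\sigma_0$. Then*
$$r_t+|f(x_{t+1})-f(x^*)|\le B\big(\sigma_{\lfloor t/2\rfloor}+1/t\big),\qquad t\ge1,$$
*where $B$ depends only on the problem, $c$, $\sigma_0$, and the initial point.*

*Proof.* Compactness bounds $u_t$, and hence $Qw_{t+1}=Qu_t$. As $\bar w\to+\infty$ with $Qw$ bounded, each $u_i$ tends to the upper endpoint of $\operatorname{dom}\phi_i$. Thus $\bar u\to(b_+-b)/N>2\sigma_0$, and $\bar w_t$ decreases whenever it is sufficiently large. The symmetric statement holds from below, and the steps are bounded. Therefore $w_t$ is bounded, uniformly over the errors.

The proof of Theorem 1 uses only (4), so it can be started at time $\lfloor t/2\rfloor$. This bounds $r_t$. Finally,
$$f(x_{t+1})-f(x^*)=c\phi(u_t)-\rho^*N\bar h_{t+1},$$
and $0\le\phi(u_t)\le\langle u_t,g_t\rangle=-\langle Tw_t,\delta_t\rangle\le\|w_t\|r_t$. □

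For example, the nonsummable choice $\sigma_t=\sigma_0/(t+1)$ gives an $O(1/t)$ objective error and constraint violation at the last iterate.

## V. WORST-CASE EXAMPLES

The following examples can be solved in closed form. Parts (b) and (c) use the known rotation of the Douglas–Rachford iteration between two subspaces [16].

**Theorem 2.** *Let $c>0$.*

*(a) For every $N\ge2$, $t\ge1$, and $R>0$, there are two instances of (1) satisfying Assumptions 2–3 for which exact averaging gives, respectively,*
$$r_t=\frac R{t+1},\qquad r_t\ge\frac{R}{4\sqrt t}\,e^{-t/N}.$$

*(b) For every $N\ge2$ and $\sigma>0$, there are an instance satisfying Assumptions 2–3 and an admissible error sequence such that, starting at a saddle point,*
$$\limsup_t r_t\ge\sqrt N\limsup_t|\bar h_t|\ge N\sigma/3.$$

*(c) Allow $b\in\mathbb R^2$, with (3) imposed componentwise. For every $0<\sigma\le1/8$, there are admissible errors and a two-agent instance with $\chi_i=[-1,1]$ and $\|A_i\|=1$ such that, starting at a saddle point,*
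$$\limsup_t\|\bar h_t\|\ge\sqrt\sigma/6.$$

*Proof.* Throughout, take scalar $x_i$, $f_i=0$, $b=0$, and $z_0=0$. The saddle point is the origin. In (a) and (b), take $A_i=1$, so that $\phi_i$ is the indicator function of $\chi_i$.

(a) Choose $\rho_0=cR/\sqrt N$. First let $\chi_i=[-a,a]$ with $a=R/((t+1)\sqrt N)$. For $k\le t$, we have $w_k=-(t+1-k)a\mathbf 1$ and $u_k=-a\mathbf 1$. Hence $r_t=R/(t+1)$.

For the second instance, give $m=\max\{1,\lfloor N/(2t)\rfloor\}$ agents the set $[-R,R]$, and give the others $\{0\}$. The iterates are constant within each group and have norm at most $R$. Thus $u_k$ and $g_k$ are the restrictions of $w_k$ to the two groups, and direct calculation gives
$$r_k^2=\frac mN\|w_k\|^2,\qquad\|w_{k+1}\|^2=\Big(1-\frac mN\Big)\|w_k\|^2.$$
The bound follows from $1/(4t)\le m/N\le1/2$, $tm/N\le1/2+t/N$, and $1-m/N\ge e^{-2m/N}$.

(b) Let $\rho_0=0$. Take $\chi_i=\{0\}$ for $i\ge2$, and let $\chi_1$ be a symmetric interval of radius at least $4N^{3/2}\sigma$. While this interval is inactive,
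$$\kappa(\bar h_{t+1}-\bar h_t)=-h_t-\rho_t/c,\qquad\kappa=N,$$
with the convention $\bar h_0=h_0=0$. Taking differences gives
$$\kappa(\bar h_{t+1}-2\bar h_t+\bar h_{t-1})+2\bar h_t-\bar h_{t-1}=2e_t-e_{t-1}, \tag{16}$$
where $\bar h_0=\bar h_1=0$.

We analyze (16) for any real $\kappa\ge2$. Write $\sin\theta=\kappa^{-1/2}$. The characteristic roots are $\cos\theta\,e^{\pm\mathrm i\theta}$. After dividing (16) by $\kappa$, its impulse response is $\cos^k\theta\,\sin((k+1)\theta)/\sin\theta$. Hence every admissible input satisfies
$$|\bar h_t|\le\frac{2\sigma}{\kappa\sin\theta\,(1-\cos\theta)}\le4\sqrt\kappa\,\sigma. \tag{17}$$
Since $x_{1,t}=N\bar h_t$, the interval never alters the update.

Choose $e_t=\frac\sigma2(1+\cos\omega t)$ for $t\ge1$, where $\cos\omega=(2\kappa-2)/(2\kappa-1)$. The frequency response of (16) is
$$H=\frac{2-e^{-\mathrm i\omega}}{2\kappa(\cos\omega-1)+2-e^{-\mathrm i\omega}},\qquad|H|^2=\frac{(2\kappa+3)(2\kappa-1)}{4\kappa-3}\ge\kappa.$$
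The long-run mean of $\bar h_t^2$ is therefore at least $\kappa\sigma^2/8$. Consequently,
$$\limsup_t|\bar h_t|\ge\sqrt\kappa\,\sigma/3, \tag{18}$$
which proves (b).

(c) Put $\kappa=1/(4\sigma)$, $\sin\theta=\kappa^{-1/2}$, and
$$A_1=(\cos\theta,\sin\theta)^{\mathrm T},\qquad A_2=(-\cos\theta,\sin\theta)^{\mathrm T}.$$
Start from $\rho_0=0$, and apply the errors of part (b) to the second coordinate only. By symmetry $x_{1,t}=x_{2,t}$, and the first coordinate of $\bar h_t$ vanishes. The second coordinate equals $x_{1,t}\sin\theta$ and satisfies (16).

By (17), $|x_{i,t}|\le4\kappa\sigma=1$, so the local sets never alter the update. Now (18) gives the claim. □

## VI. CONCLUSIONS

For convex problems with compact local sets, a saddle point, and one coupling constraint, surplus-based ADMM with a common estimate has a worst-case error floor of exact order $N\sigma$. Equivalently, a tolerance $\sigma$ on the average violation is amplified by a factor of order $\sqrt N$ in the worst case. With two constraints, no linear bound holds uniformly over the problem data.

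The absolute constant obtained here is very large. The lower bounds range over all errors allowed by the tolerance, and we do not claim that protocol (2) produces those errors on a given graph. Reducing the constant and treating agent-dependent estimates remain open.
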